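\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{The number of measurements needed for declipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony characterized the frames for $\R^n$ whose coefficients, clipped at a level $\lambda$, determine every vector in the unit ball. They asked how few unit vectors can form such a frame. We extend their characterization to infinite dimensions and determine how much redundancy it requires. For every $0<\lambda<1$, the least number of vectors is exactly $n+\lfloor\lambda^{-2}\rfloor$ once $n$ is large, and the least excess in infinite dimensions is exactly $\lfloor\lambda^{-2}\rfloor$. For every dimension and every number of vectors, we find the lowest admissible level to within a factor of $7$. We also give tight frames for which both the size and the stability constant have optimal order, removing a logarithm from a bound of Abdalla, Freeman, Ramos, and Taylor.
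\end{abstract}

\maketitle

\section{Introduction}

A microphone or a camera pixel reports its input faithfully only within a fixed range, and a larger input is replaced by an endpoint of that range. Undoing this loss is known as declipping or saturation recovery. It can succeed for all signals of a given size only if the measurements are redundant. Our aim is to find how much redundancy is needed when all of the sensors have the same sensitivity.

Let $H$ be a nonzero separable real Hilbert space with closed unit ball $B_H$. A family $(x_j)_{j\in J}$ in $H$ is a {\em frame} with bounds $0<A\le B$ if
\[
A\|x\|^2\le\sum_{j\in J}|\ip{x}{x_j}|^2\le B\|x\|^2\qquad\text{for all }x\in H.
\]
It is {\em tight} if $A=B$, {\em Parseval} if $A=B=1$, and {\em unit norm} if $\|x_j\|=1$ for all $j$. Its analysis operator is $\Theta x=(\ip{x}{x_j})_{j\in J}$, and its {\em excess} is the codimension of $\Theta H$ in $\ell_2(J)$. Thus a frame of $m$ vectors for $\R^n$ has excess $m-n$. For $\lambda>0$ let $\phi_\lambda(t)$ be the point of $[-\lambda,\lambda]$ nearest to $t$, and let $\Phi_\lambda$ apply $\phi_\lambda$ to each coordinate. The frame does {\em $\lambda$-saturation recovery} if $\Phi_\lambda\Theta$ is one-to-one on $B_H$. Other balls centered at $0$ reduce to this one by scaling. The infimum of such $\lambda$ is the {\em critical level} $\lambda_c$.

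This framework is due to Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR}. They proved that a frame for $\R^n$ does $\lambda$-saturation recovery exactly when the unsaturated vectors form a frame at each point of the ball. In their Problems 3.1 and 3.2 they asked for which $m$, $n$, and $\lambda$ this condition can be met by $m$ unit vectors. They settled the case $m=n+1$, where the lowest level is $2^{-1/2}(1+1/n)^{1/2}$. Freeman and Haider \cite{FH} later gave lower Lipschitz bounds for a given finite frame, including at the critical level. The best general bound we know on the number of vectors is due to Abdalla, Freeman, Ramos, and Taylor \cite{AFRT}. If $\tau=\lambda\sqrt n\le1/2$, then $Cn\tau^{-1}\log(1/\tau)$ random unit vectors suffice, and their stability constant has optimal order.

In Section \ref{S:char} we extend the characterization to infinite dimensions and give a formula for $\lambda_c$. Our main results, in Section \ref{S:min}, describe when its conditions can be satisfied. Let $\Lambda(n,k)$ be the infimum of $\lambda_c$ over unit norm frames of excess $k$ in dimension $n$, and let $e(n,\lambda)$ be the least excess of a unit norm frame in dimension $n$ which does $\lambda$-saturation recovery. We prove for every $0<\lambda<1$ that
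\begin{equation}\label{E:exact}
e(n,\lambda)=\lfloor\lambda^{-2}\rfloor\qquad\text{for $n=\infty$ and for all sufficiently large $n$}.
\end{equation}
We also prove for all $n\ge2$ and $k\ge1$ that
\begin{equation}\label{E:order}
\frac{0.48}{\sqrt{(k+1)(1+k/n)}}\le\Lambda(n,k)\le\frac{10/3}{\sqrt{(k+1)(1+k/n)}},
\end{equation}
and that $\Lambda(n,k)\sqrt{k+1}\to1$ whenever $k/n\to0$. This solves the first of the two problems exactly in high dimensions, and solves both up to universal constants in all cases.

The lower bound in \eqref{E:exact} comes from a sharp theorem on multi-packings, proved in Section \ref{S:pack}. There is a universal $K$ such that, given $Kr$ unit vectors, some unit vector has inner product of magnitude at least $r^{-1/2}$ with $r$ of them. For $r\geq2$, orthonormal systems are the only extremal families. Over the complex numbers, Ball's plank theorem \cite{B01} gives the value $r^{-1/2}$ with just $r$ vectors. Over the reals, $r$ vectors guarantee only $\sin(\pi/(2r))$ \cite{JP}. The strong polarization inequality of Mart\'inez and Ortega-Moreno \cite{MO}, applied to $2r$ vectors, gives $\frac12r^{-1/2}$, but \eqref{E:exact} requires the sharp constant.

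In Section \ref{S:stab} we construct unit norm tight frames of $Cn\tau^{-1}$ vectors with the same order of stability as the random frames of \cite{AFRT}. A single frame works at all admissible levels. Section \ref{S:alg} sharpens a convergence estimate from \cite{AFGJR} for the saturated frame algorithm and applies it to these frames.

\section{Saturation recovery in arbitrary dimension}\label{S:char}

As in \cite{AFGJR}, put $J_\lambda(x)=\{j:|\ip{x}{x_j}|\le\lambda\}$ and $J^\sharp_\lambda(x)=\{j:|\ip{x}{x_j}|<\lambda\}$. The coordinates outside $J_\lambda(x)$ are {\em saturated}, and there are finitely many of them. We call a finite set $S\subseteq J$ a {\em cut} if some nonzero vector is orthogonal to $x_j$ for all $j\notin S$.

We need two standard facts. First, deleting one vector from a frame leaves either a frame or an incomplete family \cite{DS}. By induction, a finite set $S$ is a cut if and only if $(x_j)_{j\notin S}$ is not a frame for $H$. Second, for a finite nonempty $Z\subseteq H$ and $\lambda>0$,
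\begin{equation}\label{E:dual}
\dist(0,\conv Z)>\lambda\iff\text{some $x\in B_H$ satisfies $\ip{x}{z}>\lambda$ for all $z\in Z$}.
\end{equation}
For the forward direction, normalize the point of $\conv Z$ nearest to $0$. For the converse, note that $\|w\|\ge\min_{z\in Z}\ip{x}{z}$ for every $w\in\conv Z$.

In finite dimensions, the equivalence of (a), (b), and (c) below is \cite[Theorem 2.1]{AFGJR}. We combine the argument given there with these two facts.

\begin{thm}\label{T:char}
Let $(x_j)_{j\in J}$ be a frame for $H$, of any dimension, and let $\lambda>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The frame does $\lambda$-saturation recovery.
\item $(x_j)_{j\in J_\lambda^\sharp(x)}$ is a frame for $H$ whenever $\|x\|<1$.
\item $(x_j)_{j\in J_\lambda(x)}$ is a frame for $H$ whenever $\|x\|\le1$.
\item $\dist(0,\conv\{\vp_jx_j:j\in S\})\le\lambda$ for every cut $S$ and all $\vp\in\{-1,1\}^S$.
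\end{enumerate}
In particular, $\lambda_c$ is the supremum of the distances in \textup{(d)}, or $0$ if there are no cuts, and \textup{(a)} holds if and only if $\lambda\ge\lambda_c$.
\end{thm}

\begin{proof}
We start with (a)$\Rightarrow$(d). If (d) fails for a cut $S$, then \eqref{E:dual} gives $x\in B_H$ at which every coordinate in $S$ is saturated. Shrinking $x$ slightly, we may assume $\|x\|<1$. Let $v\ne0$ be orthogonal to $x_j$ for all $j\notin S$. For small $t>0$, the vector $x+tv$ lies in $B_H$ and has the same clipped coefficients as $x$.

For (d)$\Rightarrow$(c), suppose that (c) fails at $x$. Then $S=J\setminus J_\lambda(x)$ is a cut. By \eqref{E:dual}, the signs of $(\ip{x}{x_j})_{j\in S}$ violate (d).

The implication (c)$\Rightarrow$(b) holds because $J^\sharp_\lambda(0)=J$ and $J_\lambda(x/\|x\|)\subseteq J_\lambda^\sharp(x)$ when $0<\|x\|<1$.

Finally assume (b), and suppose that distinct $x,y\in B_H$ have the same clipped coefficients. The level sets of $\phi_\lambda$ are intervals, so $z=(x+y)/2$ has these clipped coefficients too. Hence $\ip{x-y}{x_j}=0$ for all $j\in J_\lambda^\sharp(z)$. As $\|z\|<1$, this contradicts (b).
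\end{proof}

\begin{cor}\label{C:count}
Let $(x_j)_{j\in J}$ be a frame with excess $k<\infty$ and upper frame bound $B$. If it does $\lambda$-saturation recovery, then
\begin{equation}\label{E:count}
\#\{j:|\ip{x}{x_j}|>\lambda\}\le k\qquad\text{for all }x\in B_H.
\end{equation}
The converse holds if every cut has more than $k$ elements. Moreover, \eqref{E:count} holds whenever $\lambda^2\ge B/(k+1)$.
\end{cor}

\begin{proof}
If $|S|=k+1$, then $\ell_2(S)\cap\Theta H\ne\{0\}$, so $S$ is a cut. The first two assertions now follow from Theorem \ref{T:char}(c). If $x\in B_H$ has $k+1$ saturated coordinates, then $(k+1)\lambda^2<\|\Theta x\|^2\le B$.
\end{proof}

\section{A sharp bound for multi-packings}\label{S:pack}

To use Corollary \ref{C:count} we must find vectors with many large coefficients. We first do so for well conditioned families. The proof uses Gaussian sign rounding together with the Schur product theorem, tools familiar from \cite{GW,N}. Inequalities between symmetric matrices refer to the positive semidefinite order.

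\begin{prop}\label{P:sign}
Let $x_1,\dots,x_r$ be unit vectors whose Gram matrix satisfies $G\ge\frac56I$ and $G\ne I$. Then there is a vector $x$ with $\|x\|^2<r$ and $|\ip{x}{x_j}|=1$ for all $j$.
\end{prop}

\begin{proof}
Put
\[
E=G-I,\qquad F=I-G^{-1},\qquad D=E-F=E^2G^{-1},\qquad\Delta=\tr D.
\]
Then $D\ge0$ and $\Delta>0$. As $E$ has zero diagonal and $G^{-1}\le\frac65I$, we have
\begin{equation}\label{E:traces}
\tr F=-\Delta,\qquad\tr(FE)=\Delta,\qquad\tr F^2=\tr(DG^{-1})\le\tfrac65\Delta,\qquad F\ge-\tfrac15I.
\end{equation}
The $2\times2$ principal submatrices of $G$ show that $|E_{ij}|\le1/6$. Also $D_{jj}=-F_{jj}\le1/5$, so $|D_{ij}|\le1/5$ for all $i,j$.

The matrix $I+2E$ is positive definite with unit diagonal. Let $\vp\in\{-1,1\}^r$ be the vector of signs of a centered Gaussian vector with this covariance. The classical arcsine formula gives $\mathbb E\,\vp_i\vp_j=\frac2\pi\arcsin(2E_{ij})$ for $i\ne j$. Thus
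\[
\mathbb E\,\vp\vp^T=I+\tfrac4\pi E+\psi[E],\qquad\text{where }\psi(t)=\tfrac2\pi\big(\arcsin(2t)-2t\big)
\]
and $\psi[\,\cdot\,]$ means that $\psi$ is applied to each entry. On $[-1/5,1/5]$ we have
\[
0\le\psi'\le\tfrac4\pi\big(\tfrac5{\sqrt{21}}-1\big)<\tfrac18.
\]

We estimate the contribution of $\psi[E]$ by comparing it with $\psi[D]$. The Taylor series of $\psi$ has nonnegative coefficients and converges on $(-1/2,1/2)$, so $\psi[D]\ge0$ by the Schur product theorem. Since $\tr\psi[D]\le\Delta/8$, \eqref{E:traces} gives $\tr(F\psi[D])\ge-\Delta/40$. Since $E-D=F$, we also have
\[
\big|\tr\big(F(\psi[E]-\psi[D])\big)\big|\le\tfrac18\sum_{i,j}F_{ij}^2\le\tfrac6{40}\Delta.
\]
Therefore
\[
\mathbb E\ip{F\vp}{\vp}=\tr F+\tfrac4\pi\tr(FE)+\tr(F\psi[E])\ge\big(\tfrac4\pi-1-\tfrac7{40}\big)\Delta>0.
\]
Fix $\vp$ with $\ip{F\vp}{\vp}>0$ and let $x=\sum_j(G^{-1}\vp)_jx_j$. Then $\ip{x}{x_j}=\vp_j$ for all $j$, and $\|x\|^2=\ip{G^{-1}\vp}{\vp}=r-\ip{F\vp}{\vp}<r$.
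\end{proof}

To find a well conditioned subfamily we use the Bourgain--Tzafriri restricted invertibility theorem, in the following form due to Spielman and Srivastava \cite{SS}.

\begin{thm}[Restricted invertibility]\label{T:RI}
Let $y_1,\dots,y_N$ be vectors with $T=\sum_j\|y_j\|^2>0$, and suppose that $\sum_j|\ip{x}{y_j}|^2\le b\|x\|^2$ for all $x$. For each $0<\eta<1$ there is a subfamily of at least $\lfloor\eta^2T/b\rfloor$ vectors whose Gram matrix is at least $(1-\eta)^2(T/N)I$.
\end{thm}

We can now prove the main result of this section.

\begin{thm}\label{T:select}
There is a universal integer $K\ge2$ with the following property. Let $r\ge2$, and let $(x_j)_{j\in J}$ be a family of at least $Kr$ unit vectors in $H$ which is not orthonormal. Then some $x\in B_H$ satisfies $|\ip{x}{x_j}|>r^{-1/2}$ for at least $r$ indices $j$.
\end{thm}

\begin{proof}
Suppose instead that
\begin{equation}\label{E:contra}
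\#\{j:|\ip{x}{x_j}|>r^{-1/2}\}<r\qquad\text{for all }x\in B_H.
\end{equation}
We claim that some $r$ of the vectors have Gram matrix at least $\frac56I$. To prove this, keep $N=Kr$ of the vectors and embed their span isometrically in $\R^N$. Condition \eqref{E:contra} then holds in $\R^N$.

We first treat $r>400$. If $\theta$ is uniform on the unit sphere of $\R^r$, then $\mathbb P(\sqrt r\,|\theta_1|>20)$ is positive, and it tends to a positive Gaussian tail probability as $r\to\infty$. Hence it is at least a universal $p>0$ for all $r>400$. We require $K\ge400/p$.

Let $W$ be the span of $r$ orthonormal eigenvectors belonging to the $r$ largest eigenvalues of $\sum_jx_jx_j^T$, and let $P$ be the orthogonal projection onto $W$. Take $\theta$ uniform on the unit sphere of $W$. If $\|Px_j\|\ge1/20$, then $|\ip{\theta}{x_j}|>r^{-1/2}$ with probability at least $p$. Taking expectations in \eqref{E:contra} shows that there are at most $r/p\le N/400$ such indices. Thus
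\[
\sum_j\|Px_j\|^2\le\frac N{400}+\frac N{400}=\frac N{200}.
\]
The left side is the sum of the $r$ largest eigenvalues, so each remaining eigenvalue is at most $N/(200r)$. We may therefore apply Theorem \ref{T:RI} to $y_j=(I-P)x_j$ with $b=N/(200r)$, $T\ge199N/200$, and $\eta=1/14$. We obtain at least $\lfloor199r/196\rfloor\ge r$ indices on which the Gram matrix of $(y_j)$ is at least
\[
\big(\tfrac{13}{14}\big)^2\tfrac{199}{200}\,I\ge\tfrac56I.
\]
The Gram matrix of $(x_j)$ is the sum of those of $(y_j)$ and $(Px_j)$, so the claim follows.

For $2\le r\le400$ we use a Ramsey argument of the kind used for spherical codes in \cite{KS}. Color the pair $\{i,j\}$ according to whether $\ip{x_i}{x_j}$ lies below, above, or inside $[-\frac1{6r},\frac1{6r}]$. If $K$ is a large enough universal constant, there is a monochromatic set of $6r+1$ indices. It cannot have the first color, since the sum of its vectors would have negative squared norm. Suppose it has the second color. Every convex combination of $r$ of its vectors with at least two positive weights satisfies
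\[
\Big\|\sum_jw_jx_j\Big\|^2>\sum_jw_j^2\ge\frac1r,
\]
and the remaining convex combinations have norm $1>r^{-1/2}$. By compactness and \eqref{E:dual}, this contradicts \eqref{E:contra}. So the set has the third color, and any $r$ of its vectors satisfy the claim by Gershgorin's theorem.

We now return to the whole family. By \eqref{E:contra}, no vector $x$ with $\|x\|^2<r$ has $r$ coefficients of magnitude at least $1$. Proposition \ref{P:sign} thus shows that the $r$ vectors in the claim are orthonormal. Extend them to a maximal orthonormal subfamily, indexed by $J_0$. By hypothesis there is $l\in J\setminus J_0$, and by maximality $x_l$ is not orthogonal to all of $(x_j)_{j\in J_0}$. Choose $S\subseteq J_0$ with $|S|=r-1$ so that $a=\sum_{j\in S}|\ip{x_l}{x_j}|>0$. Choose signs so that $u=\sum_{j\in S}\vp_jx_j$ satisfies $\ip{u}{x_l}=a$.

If $a\ge1$, let $x=u$. If $a<1$, let $w$ be the component of $x_l$ orthogonal to $(x_j)_{j\in S}$. Then $\|w\|^2\ge1-a^2$, and $x=u+(1-a)\|w\|^{-2}w$ satisfies
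\[
\ip{x}{x_l}=1,\qquad\|x\|^2\le r-1+\frac{1-a}{1+a}.
\]
In both cases $\|x\|^2<r$ and $|\ip{x}{x_j}|\ge1$ for all $j\in S\cup\{l\}$, a contradiction.
\end{proof}

Give real projective space the angular metric. A family of open balls is an {\em $L$-fold packing} if no point lies in more than $L$ of them. The next corollary answers \cite[Problem 3.4(1)]{AFGJR} when $K(L+1)\le m\le n$.

\begin{cor}
Let $L\ge1$ and $m\ge K(L+1)$. The largest common radius at which balls centered at $m$ given lines in $\R^n$ form an $L$-fold packing is at most $\cos^{-1}((L+1)^{-1/2})$. Equality holds if and only if the lines are pairwise orthogonal.
\end{cor}

\begin{proof}
Let unit vectors $x_j$ span the lines. Radius $\rho\le\pi/2$ gives an $L$-fold packing exactly when no unit vector has $L+1$ coefficients of magnitude greater than $\cos\rho$. If $(x_j)$ is not orthonormal, Theorem \ref{T:select} forces $\cos\rho>(L+1)^{-1/2}$. If it is orthonormal, the condition is equivalent to $\cos\rho\ge(L+1)^{-1/2}$, by Bessel's inequality and by testing on the normalized sum of $L+1$ of the vectors.
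\end{proof}

\section{Minimal excess for saturation recovery}\label{S:min}

In this section $2\le n\le\infty$, where dimension $\infty$ refers to $\ell_2$ and $k/\infty=0$. We will use the fact that $\R^n$ has a unit norm tight frame of $m$ vectors for every $m\ge n$, and that its frame bound is $m/n$ \cite{BF}.

For finite $n$, upper bounds will come from the following observation:
\begin{equation}\label{E:perturb}
\text{if $n+k$ unit vectors in $\R^n$ satisfy \eqref{E:count}, then }\Lambda(n,k)\le\lambda.
\end{equation}
The vectors need not span $\R^n$. Indeed, given $\eta>0$, move each one along the sphere by at most $\eta$ so that any $n$ of them become linearly independent. Every cut of the resulting frame has more than $k$ elements, and \eqref{E:count} holds at level $\lambda+\eta$. By Corollary \ref{C:count}, its critical level is at most $\lambda+\eta$.

\begin{thm}\label{T:sharp}
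For all $2\le n\le\infty$ and $k\ge1$,
\[
\Lambda(n,k)^2\le\frac{1+k/n}{k+1}.
\]
If $n\ge K(k+1)$, then every unit norm frame of excess $k$ in dimension $n$ has $\lambda_c^2>1/(k+1)$. In particular, $\Lambda(\infty,k)=(k+1)^{-1/2}$, and this infimum is not attained.
\end{thm}

\begin{proof}
A frame with positive excess is not orthonormal. If $n\ge K(k+1)$, then Theorem \ref{T:select} with $r=k+1$ shows that \eqref{E:count} fails at $\lambda=(k+1)^{-1/2}$. Corollary \ref{C:count} and Theorem \ref{T:char} give $\lambda_c>\lambda$.

For finite $n$, the upper bound follows by applying Corollary \ref{C:count} and \eqref{E:perturb} to a unit norm tight frame of $n+k$ vectors.

Now let $n=\infty$ and $0<\eta<1$. Choose $(u_j)_{j\in\N}$ in the unit ball of $\R^k$ so that any $k$ of the vectors are linearly independent, $\sum_j\|u_j\|^2<\infty$, and $\sum_ju_ju_j^T\ge\eta^{-1}I$. For example, slightly perturb a large unit norm tight frame into general position and append a rapidly decreasing sequence in general position. Let $U:\R^k\to\ell_2$ be the analysis operator of $(u_j)$, and let $Q=U(U^*U)^{-1}U^*$ be the orthogonal projection onto its range. The coordinate vectors of $\ell_2$ satisfy
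\[
\|Qe_j\|^2=\ip{(U^*U)^{-1}u_j}{u_j}\le\eta.
\]

Put $H=\ker U^*$, $c_j=\|(I-Q)e_j\|$, and $x_j=c_j^{-1}(I-Q)e_j$. Then $1-\eta\le c_j^2\le1$, and $\ip{v}{x_j}=v_j/c_j$ for $v\in H$. Hence $(x_j)$ is a unit norm frame for $H$ with bounds $1$ and $(1-\eta)^{-1}$. Its excess is $k$, because $\Theta H$ is the image of $H$ under an invertible diagonal operator. A nonzero $v\in H$ satisfies $\sum_jv_ju_j=0$, so it has more than $k$ nonzero coordinates. Thus every cut has more than $k$ elements, and Corollary \ref{C:count} gives $\lambda_c^2\le(1-\eta)^{-1}(k+1)^{-1}$. Let $\eta\to0$.
\end{proof}

We now deduce \eqref{E:exact}, with a quantitative form in finite dimensions.

\begin{thm}\label{T:exact}
Let $0<\lambda<1$. Then $e(\infty,\lambda)=\lfloor\lambda^{-2}\rfloor$, and for $K\lambda^{-2}\le n<\infty$,
\begin{equation}\label{E:two}
\Big\lfloor\frac1{\lambda^2}\Big\rfloor\le e(n,\lambda)\le\Big\lfloor\frac{n-1}{n\lambda^2-1}\Big\rfloor.
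\end{equation}
The two bounds differ by at most $1$ if $n\ge\lambda^{-4}$, and they agree for all sufficiently large $n$.
\end{thm}

\begin{proof}
Let $K\lambda^{-2}\le n\le\infty$. Excess $0$ is impossible, since \eqref{E:count} fails when $x$ is a frame vector. If $1\le k<\lfloor\lambda^{-2}\rfloor$, then $n\ge K(k+1)$, and Theorem \ref{T:sharp} gives $\lambda_c>(k+1)^{-1/2}\ge\lambda$. This proves the lower bounds.

Excess $k\geq1$ is possible whenever $(1+k/n)/(k+1)<\lambda^2$. This condition reads $k+1>\lambda^{-2}$ for $n=\infty$, and $k+1>(n-1)/(n\lambda^2-1)$ for finite $n$. This proves the upper bounds. Finally,
\[
\frac{n-1}{n\lambda^2-1}-\frac1{\lambda^2}=\frac{1-\lambda^2}{\lambda^2(n\lambda^2-1)}
\]
is at most $1$ when $n\lambda^4\ge1$, and it decreases to $0$ as $n\to\infty$. The last assertion follows because the floor function is right continuous.
\end{proof}

When $k$ is much larger than $n$, the upper bound in Theorem \ref{T:sharp} is of order $n^{-1/2}$, whereas the true order turns out to be $\sqrt n/k$. To reach it we place the frame vectors in planes. An {\em $M$-pencil} in a plane is a family of the form $(\cos(\pi l/M),\sin(\pi l/M))$, $1\le l\le M$, in some orthonormal coordinates. A single pencil is the extremal configuration in the zone problem of Fejes T\'oth \cite{JP}. We view its lines as equally spaced points on the circle $\R/\pi\mathbb Z$. A closed arc of length $t<\pi$ contains at least $\lfloor Mt/\pi\rfloor$ and at most $Mt/\pi+1$ of them.

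\begin{thm}\label{T:order}
The bounds \eqref{E:order} hold for all $2\le n\le\infty$ and $k\ge1$.
\end{thm}

\begin{proof}
By Theorem \ref{T:sharp} we may assume $n<\infty$. Put $m=n+k$ and $\mu=\sqrt{n/(m(k+1))}$. We must show that $0.48\mu\le\Lambda(n,k)\le\frac{10}3\mu$.

The lower bound uses the standard averaging argument for fractional coverings by planks; see \cite{AKP}. If $d\ge2$ and $\theta$ is uniform on the unit sphere of $\R^d$, then
\begin{equation}\label{E:small}
\mathbb P(|\theta_1|\le\lambda)\le\lambda\sqrt{2d/\pi}.
\end{equation}
For $d=2$ the probability is $\frac2\pi\arcsin(\min\{\lambda,1\})\le\lambda$. For $d\ge3$ the density of $\theta_1$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))$, which is at most $\sqrt{d/(2\pi)}$ by the log-convexity of $\Gamma$.

Suppose a unit norm frame of $m$ vectors does $\lambda$-saturation recovery, and that $N$ of its vectors lie in a subspace of dimension $d\ge2$. Averaging \eqref{E:count} over the unit sphere of that subspace and using \eqref{E:small} gives $N-k\le N\lambda\sqrt{2d/\pi}$. With $N=m$ and $d=n$ we get
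\begin{equation}\label{E:volume}
\lambda\ge\sqrt{\frac\pi2}\,\frac{\sqrt n}m=\sqrt{\frac{\pi(k+1)}{2m}}\;\mu.
\end{equation}
If $m<3k$, this exceeds $\sqrt{\pi/6}\,\mu>0.48\mu$. If $m\ge3k$, take $N=3k$ and $d=\min\{n,3k\}$ to obtain $\lambda\ge\sqrt{2\pi/(27k)}>0.48\mu$.

For the upper bound, let $d=\lfloor n/2\rfloor$ and $M=\lfloor m/d\rfloor$. If $M\le2$, then $m<3n/2$, and Theorem \ref{T:sharp} gives $\Lambda(n,k)\le(m/n)\mu<\frac32\mu$. Assume now that $M\ge3$. Put an $M$-pencil in each of $d$ mutually orthogonal planes, and add $m-dM$ arbitrary unit vectors. We claim that \eqref{E:count} holds for
\[
\lambda=\frac{3\pi}{2M\sqrt d}.
\]

If not, some $x\in B_{\R^n}$ has at most $n-1\le2d$ unsaturated coordinates. Let $q_i$ be the number of these in the $i$th pencil, and let $\rho_i$ be the norm of the projection of $x$ onto the $i$th plane. Suppose $q_i\le2$. Then $\rho_i>\lambda$ because $M\ge3$. The unsaturated directions in the plane form a closed arc of length $2\arcsin(\lambda/\rho_i)\ge2\lambda/\rho_i$, so
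\[
q_i+1>\frac{2M\lambda}{\pi\rho_i}=\frac3{\rho_i\sqrt d}.
\]
Since $9/(q+1)^2\ge(14-5q)/4$ for $q=0,1,2$, it follows that
\[
d\rho_i^2>\frac{14-5q_i}4.
\]
This also holds when $q_i\ge3$, as the right side is then negative. Summing over $i$ gives
\[
d\ge d\sum_{i=1}^d\rho_i^2>\frac{14d-10d}4=d,
\]
a contradiction which proves the claim.

We have $dM\ge m-d+1\ge m-\frac n2+1\ge\sqrt{m(k+2)}$, the last step by the arithmetic-geometric mean inequality. Hence \eqref{E:perturb} yields
\[
\Lambda(n,k)\le\frac{3\pi\sqrt d}{2dM}\le\frac{3\pi}{2\sqrt2}\,\mu<\frac{10}3\,\mu.\qedhere
\]
\end{proof}

\begin{cor}\label{C:order}
Let $2\le n<\infty$, $0<\lambda<1$, and $\Psi=\min\{\lambda^{-2},\sqrt n\,\lambda^{-1}\}$. Then
\[
\Psi/18\le e(n,\lambda)\le13\Psi.
\]
\end{cor}

\begin{proof}
As before, excess $0$ is impossible. For $k\ge1$ let $h=\max\{k,k^2/n\}$, so that $h\le(k+1)(1+k/n)\le4h$. If excess $k$ is possible, Theorem \ref{T:order} gives $h\ge(0.24/\lambda)^2$, and hence $k\ge0.24^2\Psi\ge\Psi/18$. If $k=\lceil12\Psi\rceil\le13\Psi$, then $h\ge12\lambda^{-2}$, and Theorem \ref{T:order} gives $\Lambda(n,k)<\lambda$.
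\end{proof}

Our proof gives a very large value of $K$, and we do not know the sharp constant in \eqref{E:order} when $k/n$ stays away from $0$. This leaves two questions.

\begin{prob}
Does Theorem \ref{T:select} hold with $K=2$? For fixed $t>0$, does $\sqrt n\,\Lambda(n,\lfloor tn\rfloor)$ converge, and if so, to what?
\end{prob}

\section{Stability with the fewest measurements}\label{S:stab}

A frame does {\em $C$-stable $\lambda$-saturation recovery on $X$} if $\|x-y\|\le C\|\Phi_\lambda\Theta x-\Phi_\lambda\Theta y\|$ for all $x,y\in X$. The perturbation used in \eqref{E:perturb} gives no control of $C$. We now show that, for $\lambda\le n^{-1/2}$, optimal stability costs only a constant factor in the number of vectors. We begin with a single pencil.

\begin{prop}\label{P:pencil}
Let $(u_l)_{l=1}^M$ be an $M$-pencil in $\R^2$, and let $0<\lambda\le R$ satisfy $M\lambda\ge40R$. If $\|x\|,\|y\|\le R$, then
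\[
\sum_{l=1}^M\big|\phi_\lambda(\ip{x}{u_l})-\phi_\lambda(\ip{y}{u_l})\big|^2\ge\frac M{250}\Big(\frac\lambda R\Big)^3\|x-y\|^2.
\]
\end{prop}

\begin{proof}
By scaling we may assume $R=1$. Let $v=x-y\ne0$. In $\R/\pi\mathbb Z$, take the closed arc of length $\lambda$ centered at a line orthogonal to $x$. Remove from it the closed arc of length $\lambda/2$ centered at the line orthogonal to $v$. At least $M\lambda/(2\pi)-2\ge M\lambda/10$ lines of the pencil remain, and each of them satisfies
\[
|\ip{x}{u_l}|\le\lambda/2,\qquad|\ip{v}{u_l}|\ge\sin(\lambda/4)\|v\|\ge\lambda\|v\|/5.
\]
If $|a|\le\lambda/2$, then $|\phi_\lambda(a)-\phi_\lambda(b)|\ge\min\{|a-b|,\lambda/2\}$ for every $b$. As $\|v\|\le2$, each remaining line contributes at least $\lambda^2\|v\|^2/25$ to the sum.
\end{proof}

We choose the planes using Kashin's theorem \cite{K}; see also \cite[Lecture 4]{B97}. It provides a universal $0<\kappa\le1$ and, for each $n$, orthonormal bases $(e_i)$ and $(f_i)$ of $\R^n$ such that
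\begin{equation}\label{E:Kashin}
\sum_{i=1}^n\big(|\ip{v}{e_i}|+|\ip{v}{f_i}|\big)\ge\kappa\sqrt n\,\|v\|\qquad\text{for all }v\in\R^n.
\end{equation}

\begin{thm}\label{T:stable}
There are universal constants $c_0,C_0>0$ with the following property. For all $n\ge2$ and $m\ge C_0n$ there is a unit norm tight frame of $m$ vectors for $\R^n$ such that, whenever $\tau=\lambda\sqrt n$ satisfies $C_0n/m\le\tau\le1$,
\begin{equation}\label{E:stable}
\|\Phi_\lambda\Theta x-\Phi_\lambda\Theta y\|^2\ge c_0\,\frac mn\,\tau^3\|x-y\|^2\qquad\text{for all }x,y\in B_{\R^n}.
\end{equation}
\end{thm}

\begin{proof}
Let $C_0=1920/\kappa$. Consider the $2n$ planes $\operatorname{span}\{e_i,e_{i+1}\}$ and $\operatorname{span}\{f_i,f_{i+1}\}$, with indices modulo $n$ and repetitions allowed. Let $P_1,\dots,P_{2n}$ be the orthogonal projections onto them. Then $\sum_iP_i=4I$, and \eqref{E:Kashin} gives $\sum_i\|P_iv\|\ge\kappa\sqrt n\|v\|$ for all $v$.

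Put an $M$-pencil in each plane, where $M=\lfloor(m-n)/(2n)\rfloor\ge m/(4n)$. The $i$th pencil has frame operator $(M/2)P_i$, so together they form a tight frame of $2nM\le m-n$ vectors. Append a unit norm tight frame of $m-2nM$ vectors.

Fix $x,y\in B_{\R^n}$, and let $v=x-y$ and $R=12/(\kappa\sqrt n)$. Let $S$ be the set of $i$ for which $\|P_ix\|\le R$ and $\|P_iy\|\le R$. Since $\sum_iP_i=4I$, at most $8/R^2=\kappa^2n/18$ indices lie outside $S$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\notin S}\|P_iv\|\le\Big(\frac{\kappa^2n}{18}\Big)^{1/2}\,2\|v\|\le\frac{\kappa\sqrt n}2\|v\|.
\]
Consequently
\[
\sum_{i\in S}\|P_iv\|^2\ge\frac1{2n}\Big(\sum_{i\in S}\|P_iv\|\Big)^2\ge\frac{\kappa^2}8\|v\|^2.
\]
We have $\lambda/R=\kappa\tau/12\le1$ and $M\lambda/R\ge\kappa m\tau/(48n)\ge40$. Applying Proposition \ref{P:pencil} to $P_ix$ and $P_iy$ for each $i\in S$, we conclude that
\[
\|\Phi_\lambda\Theta x-\Phi_\lambda\Theta y\|^2\ge\frac m{1000n}\Big(\frac{\kappa\tau}{12}\Big)^3\frac{\kappa^2}8\|v\|^2.\qedhere
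\]
\end{proof}

Both orders in Theorem \ref{T:stable} are best possible. By \eqref{E:volume}, injectivity alone requires $m\ge\sqrt{\pi/2}\,n/\tau$. By \cite[Theorem 1.8]{AFRT}, no unit norm frame satisfies \eqref{E:stable} with $c_0$ larger than a certain universal constant. (The vectors in \cite{AFRT} have norm $\sqrt n$, so the level used there is our $\tau$.) For comparison, \cite[Theorem 1.7]{AFRT} obtains \eqref{E:stable} for independent uniform vectors when $\tau\le1/2$ and $m\ge Cn\tau^{-1}\log(1/\tau)$.

\section{The saturated frame algorithm}\label{S:alg}

For a Parseval frame, the $\lambda$-saturated frame algorithm of \cite{AFGJR} with unit step size starts at $y_0=0$ and sets
\[
y_{i+1}=y_i+\sum_{j\in J_i}\big(\phi_\lambda(\ip{x}{x_j})-\ip{y_i}{x_j}\big)x_j.
\]
Here $J_i$ consists of $J_\lambda(x)$ and those $j$ for which $\ip{x}{x_j}>\lambda>\ip{y_i}{x_j}$ or $\ip{x}{x_j}<-\lambda<\ip{y_i}{x_j}$. Theorem 5.3 of \cite{AFGJR} gives $\|x-y_i\|\le(1-C^{-2})^{i/2}\|x\|$ under $C$-stability on $2\|x\|B_H$. Combining ideas from the proofs of Theorems 4.3 and 5.2 of that paper, we can halve the radius and double the exponent.

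\begin{prop}\label{P:alg}
Let $x\ne0$. If a Parseval frame for $H$ does $C$-stable $\lambda$-saturation recovery on $\|x\|B_H$, then $\|x-y_i\|\le(1-C^{-2})^i\|x\|$ for all $i\ge1$.
\end{prop}

\begin{proof}
Choose $0<s<1$ so that the finitely many coordinates saturated at $x$ are still saturated at $sx$. Given $v\in H$, for small $t>0$ the vector $sx+tv$ lies in $\|x\|B_H$ and saturates these coordinates with the same signs. Since $\phi_\lambda$ is $1$-Lipschitz, stability applied to $sx$ and $sx+tv$ gives
\[
C^{-2}\|v\|^2\le\sum_{j\in J_\lambda(x)}|\ip{v}{x_j}|^2.
\]
For $j\in J_i$ we have $\phi_\lambda(\ip{x}{x_j})-\ip{y_i}{x_j}=\gamma_j\ip{x-y_i}{x_j}$, where $0<\gamma_j\le1$ and $\gamma_j=1$ on $J_\lambda(x)$. Thus $x-y_{i+1}=(I-T_i)(x-y_i)$, where $T_i=\sum_{j\in J_i}\gamma_j\ip{\cdot}{x_j}x_j$ satisfies $C^{-2}I\le T_i\le I$. Hence $\|I-T_i\|\le1-C^{-2}$.
\end{proof}

Multiplying the vectors and the level in Theorem \ref{T:stable} by $\sqrt{n/m}$ gives a Parseval frame which does $C$-stable saturation recovery on $B_{\R^n}$ with $C^{-2}=c_0\tau^3$. The algorithm therefore recovers every $x\in B_{\R^n}$ from $\lceil C_0n/\tau\rceil$ clipped measurements, with error at most $(1-c_0\tau^3)^i$ after $i$ steps.

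\end{document}
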